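# Population estimation with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to factors polylogarithmic in $k$, the expected number of uniform samples that a stopping rule with $s$ bits of memory needs to estimate the size $k$ of a population to within a factor $1\pm\alpha$. It is
$$\min\Big\{\frac{\sqrt k}{\alpha},\,k\Big\}+\min\Big\{\frac{k}{\alpha^2s},\ \frac{k}{\alpha\sqrt s},\ \frac{k^2}{s}\Big\}.$$
We assume that $\alpha\le1/4$, that the error probability is a constant at most $1/4$, that the number of possible labels is at least $4k$ and polynomial in $k$, and that $s$ exceeds a suitable constant times the length of a label.

## I. SUMMARY

In ecology, databases and epidemiology, the size of a population is inferred from how often individuals are seen again. Recognizing a repeat requires a record of the past. We find how many samples are needed when that record is limited, and give a simple stopping rule that nearly attains this number.

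Formally, a population is an unknown nonempty set $S\subseteq[N]=\{1,\dots,N\}$ of unknown size $k$. The samples $X_1,X_2,\dots$ are independent and uniform on $S$. An *$s$-bit rule* keeps a state in $\{0,1\}^s$ and updates it on each sample. From the state it decides when to stop and what estimate to output. Let $\tau$ be the number of samples taken. The rule is *$(\alpha,\delta)$-accurate* if, for every $S$, it outputs an estimate outside $k(1\pm\alpha)$ with probability at most $\delta$.

We write $f\lesssim g$ if $f$ is at most an absolute constant times $g$.

### A. Earlier approaches

Orlitsky, Santhanam and Viswanathan [1] stop at the $r$th repeat, with $r$ of order $\alpha^{-2}\ln(1/\delta)$. This takes about $\sqrt{2kr}$ samples. Related capture-recapture designs go back to Schnabel [2] and Goodman [3]. These methods remember every individual seen.

If only $w$ individuals are remembered, $r$ recaptures take about $kr/w$ samples. This suggests that $k/(\alpha^2s)$ samples are needed. Woodruff [4] studied this model and gave an algorithm with that tradeoff, up to logarithms. He also proved that $\Omega(\alpha^{-2})$ bits are needed when both $k$ and the sample size are of order $\alpha^{-2}$.

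Tradeoffs for related collision problems appear in [5]–[8]. At constant accuracy, the best of them show that the product of samples and memory must be roughly $k$. For worst-case data read in $p$ passes, counting distinct elements takes $\Omega(1/(p\alpha^2))$ bits when $\alpha\ge k^{-1/2}$ [9].

### B. Our approach

Let $\Phi=\Phi(k,\alpha,s)$ be the expression in the abstract, and let $\alpha,\delta\le1/4$. We prove two bounds.

* If $\alpha,\delta\ge1/N$ and $s$ is at least a suitable constant times $\ln N$, one deterministic $(\alpha,\delta)$-accurate $s$-bit rule has $E\tau\lesssim\Phi\ln^2N$ on every population (Theorem 4).
* If $k$ is large and $N\ge4k$, every $(\alpha,\delta)$-accurate $s$-bit rule has $E\tau\gtrsim\Phi/\ln k$ on a uniformly random population of size $k$ (Theorem 12). This holds even if the rule has free access to a clock and to a random string.

For $s\le k$ there are three regimes.

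| Accuracy | Samples, up to logarithms |
|---|---|
| $\alpha\ge1/\sqrt s$ | $\sqrt k/\alpha+k/(\alpha^2s)$ |
| $\sqrt s/k\le\alpha\le1/\sqrt s$ | $k/(\alpha\sqrt s)$ |
| $\alpha\le\sqrt s/k$ | $k^2/s$ |

Thus remembering individuals is essentially optimal when the sample is smaller than the population. With longer samples one can do better, by counting the individuals in an interval of labels and keeping only the count. All of them then act as marked. With logarithmic memory, the cost falls from about $k/\alpha^2$ to about $k/\alpha$. To our knowledge, neither the rate $k/(\alpha\sqrt s)$ nor a lower bound matching it was known.

Most of the work is in that lower bound. The usual reduction to two-party communication is unavailable, because a party holding a long part of the sample sees the whole population. We instead cut the sample into many short blocks, and compare the effect of deleting two individuals with that of exchanging one for another.

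Several ingredients are borrowed. Sweeping through labels in order is familiar from multi-pass sorting [10]. Square roots of transcript probabilities are standard in communication complexity [11]. Reducing correlations by revealing random coordinates, called pinning, comes from [12], [13].

## II. PRELIMINARIES: WHAT A STATE REVEALS

We use Hoeffding's bound [14]: a hypergeometric count $X$ with $d$ draws satisfies $Ee^{\lambda(X-EX)}\le e^{\lambda^2d/8}$. The following is a standard form of the level-one inequality [15].

**Lemma 1.** Let $Y$ be a uniform $d$-subset of a finite set $T$, or the set of values of $d$ independent uniform draws from $T$. Let $Z_x=1\{x\notin Y\}$. If a random variable $M$ takes at most $2^s$ values, then
$$E\sum_{x\in T}\big(E[Z_x\mid M]-EZ_x\big)^2\le\min\{s,d\}.$$

*Proof.* The sum has expectation at most $\sum_x\operatorname{var}Z_x\le d$.

The $Z_x$ are negatively associated [16], [17], so $Ee^{\langle a,Z-EZ\rangle}\le e^{\|a\|^2/8}$. Fix a value $u$ of $M$, and let $v=E[Z\mid M=u]-EZ$. Jensen's inequality gives $\Pr(M=u)e^{\langle a,v\rangle}\le e^{\|a\|^2/8}$. With $a=4v$ this reads $2\|v\|^2\le-\ln\Pr(M=u)$. Average over $u$. □

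An *$n$-step $s$-bit program* reads exactly $n$ samples and updates an $s$-bit state by arbitrary Markov kernels, which may depend on the time. Let $\mu_k$ be the law of its final state when $S$ is a uniform $k$-subset of $[N]$.

**Lemma 2.** Let $1/k\le\alpha\le1/4$, $\delta\le1/4$, $N\ge2k$, $s\ge1$ and $k'=k+\lceil3\alpha k\rceil$. Suppose that an $(\alpha,\delta)$-accurate $s$-bit rule, with a free clock and random string, has $E\tau\le n/4$ on a uniform population of size $k$. Then some $n$-step $(s+1)$-bit program has $\|\mu_k-\mu_{k'}\|_1\ge1/2$.

*Proof.* Note that $(1+\alpha)k<(1-\alpha)k'$. Consider the event that the rule stops by time $n$ with an estimate at most $(1+\alpha)k$. Its probability is at least $1/2$ at size $k$, by Markov's inequality, and at most $1/4$ at size $k'$. Fix a random string that preserves this difference, and add two absorbing states to record the outcome. □

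## III. THE SWEEPING APPROACH

The rule has parameters $w$, $r=\lceil3\alpha^{-2}\ln(4/\delta)\rceil$ and $\ell=\lceil36\ln N\rceil$. It stores a threshold $z$, a count $m$, a buffer $B$ of at most $w$ labels larger than $z$, and counters $A,R,R'$. All start at zero or empty.

An individual is *marked* if its label is at most $z$ or belongs to $B$. Drawing a marked individual is a *recapture*. On a sample $x$ the rule does the following.

1. Add $m+|B|$ to $A$, which saturates at $2rN$.
2. If $x$ is marked, increase $R$ and $R'$ by one. Otherwise insert $x$ in $B$, and delete the largest label of $B$ if $|B|>w$.
3. If $R=r$, stop and output $A/r$.
4. If $R'\ge\ell(m+|B|)$, the current *round* ends. In that case, if $|B|<w$, stop and output $m+|B|$. If $|B|=w$, set $z=\max B$, add $w$ to $m$, empty $B$ and reset $R'$ to zero.

The output $A/r$ is Schnabel's estimate. When the buffer is unlimited, step 3 is the stopping condition of [1].

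*Example 1.* Let $S=\{3,5,7,9\}$ and $w=2$. If everyone is drawn in the first round, it ends with $B=\{3,5\}$, and the rule sets $z=5$ and $m=2$. From then on 3 and 5 count as recaptures, while the buffer is free for 7 and 9.

**Lemma 3.** For $\alpha,\delta\in[1/N,1/4]$ and $w\ge1$, the rule is $(\alpha,\delta)$-accurate.

*Proof.* The number $a=m+|B|$ never decreases and never exceeds the true number of marked individuals. Call a round *faulty* if it ends before every individual has been drawn in it. Until a faulty round ends, $a$ is exactly the number marked, and an output in step 4 equals $k$.

Consider a round with no faulty predecessor, and let $t_0=\lfloor\ell k/6\rfloor$. If it ends within $t_0$ samples with $a=j$, then $\ell j$ recaptures occurred at steps where the recapture probability was at most $j/k$. The probability of this, summed over $j$, is at most
$$\sum_{j\ge1}\binom{t_0}{\ell j}\Big(\frac jk\Big)^{\ell j}\le\sum_{j\ge1}(e/6)^{\ell j}\le2^{1-\ell}.$$
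The probability that $t_0$ samples miss some individual is at most $ke^{1-\ell/6}$. There are at most $N+1$ rounds, so a faulty round occurs with probability at most $1/(2N)\le\delta/2$.Let $A_t^*$ be the sum of the true numbers of marked individuals before each of the first $t$ samples. For every real $\lambda$, the process $\exp(\lambda R_t-(e^\lambda-1)A_t^*/k)$ is a supermartingale. Apply the maximal inequality with $\lambda=-\ln(1+\alpha)$ and with $\lambda=-\ln(1-\alpha)$. The probability that $A^*_t/r\notin k(1\pm\alpha)$ at the $r$th recapture is at most
$$e^{-r(\alpha-\ln(1+\alpha))}+e^{-r(-\alpha-\ln(1-\alpha))}\le2e^{-r\alpha^2/3}\le\delta/2.$$
Outside these bad events, an output in step 3 equals $A_t^*/r$ and is accurate. □

**Theorem 4.** There is an absolute constant $C_0$ with the following property. For $\alpha,\delta\in[1/N,1/4]$ and $s\ge C_0\ln N$, the rule with a suitable $w$ uses at most $s$ bits, is $(\alpha,\delta)$-accurate, and satisfies
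$$E\tau\lesssim\Phi(|S|,\alpha,s)\ln^2N\quad\text{for every }S.$$

*Proof.* The rule needs $O(w\ln N)$ bits, so we can take $w$ of order $s/\ln N$. Once $a\ge v$, at most $rk/v$ further samples are taken in expectation.

While $a<w$, each sample increases $a$ or $R$. Taking $v=\min\{w,\lceil\sqrt{kr}\rceil\}$ gives
$$E\tau\lesssim r+\sqrt{kr}+kr/w.\tag{1}$$

In any round, at most $(\ell+1)k$ samples are taken while the buffer is not full. Once it is full, $a$ is constant, and the remaining recaptures, at most $\ell a$, take at most $\ell k$ samples in expectation. So a round has expected length at most $3\ell k$.

There are at most $1+k/w$ rounds. Also, after $J$ rounds $a\ge Jw$, so $E\tau\le3\ell kJ+rk/(Jw)$. With $J=\lceil\sqrt{r/(\ell w)}\rceil$, these two observations give
$$E\tau\lesssim\ell k+\min\big\{k\sqrt{\ell r/w},\ \ell k^2/w\big\}.\tag{2}$$

Recall that $r\lesssim\alpha^{-2}\ln N$. If $\alpha^{-2}\le\min\{k,s\}$, then $\Phi=\sqrt k/\alpha+k/(\alpha^2s)$, and (1) proves the claim. Otherwise $\Phi\ge k$. Since $k/(\alpha\sqrt s)\le\max\{k,k/(\alpha^2s)\}$, the claim then follows from (2). □

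## IV. SHORT SAMPLES: AT MOST $k$ DRAWS

The next lemma holds for every fixed population. Let $P_T$ be the law of the final state when the samples come from $T$. We write $T-x$ and $T+y$ for deleting and adding one individual.

**Lemma 5.** Let $|T|=m\ge2$ and $n\le m$. For any $n$-step $s$-bit program whose initial state is independent of the samples,
$$\Big\|P_T-\frac1m\sum_{x\in T}P_{T-x}\Big\|_1\le\frac e{m-1}\sqrt{\frac{n\min\{s,n\}}m}.$$

*Proof.* Let $M_t$ be the state at time $t$, and let $|f|\le1$. Define
$$V_t(u)=E_T[f(M_n)\mid M_t=u],$$
$$h_t(u,x)=E[V_t(M_t)\mid M_{t-1}=u,X_t=x]-V_{t-1}(u).$$
Then $\sum_{x\in T}h_t(u,x)=0$. Under $T$, the process $V_t(M_t)$ is a martingale bounded by 1, so
$$\sum_tE_T\frac1m\sum_xh_t(M_{t-1},x)^2\le1.\tag{3}$$

Telescoping $V_t(M_t)$ under $T-x$ gives
$$E_{T-x}f-E_Tf=-\frac1{m-1}\sum_tE_{T-x}\,h_t(M_{t-1},x).$$
The law of $M_{t-1}$ under $T-x$ has density
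$$\Lambda_{t,x}=\frac{\Pr_T(x\notin\{X_1,\dots,X_{t-1}\}\mid M_{t-1})}{(1-1/m)^{t-1}}$$
with respect to its law under $T$. The denominator is at least $1/e$. By Lemma 1, $E_T\sum_x(\Lambda_{t,x}-1)^2\le e^2\min\{s,n\}$.

Average over $x$ and use $\sum_xh_t=0$. We obtain
$$\frac1m\sum_xE_{T-x}f-E_Tf=-\frac1{m-1}\sum_tE_T\frac1m\sum_x(\Lambda_{t,x}-1)\,h_t(M_{t-1},x).$$
Cauchy-Schwarz and (3) finish the proof. □

Averaging over $T$ and summing over consecutive sizes gives the following.

**Corollary 6.** For $n\le k<k'\le N$,
$$\|\mu_k-\mu_{k'}\|_1\lesssim\frac{k'-k}k\sqrt{\frac{n\min\{s,n\}}k}.$$

## V. LONG SAMPLES: MORE THAN $k$ DRAWS

For long samples the densities $\Lambda_{t,x}$ can be exponentially large. We therefore work with square roots of probabilities, first in a model with no repeats inside a block.

### A. Censuses

A *census* on a label set $U$ has $P$ occasions. On occasion $i$, a uniform $d_i$-subset $Y_i$ of the population is caught, independently of the past. A report $\pi_i\in\{0,1\}^s$ is then drawn from a kernel $\kappa_i(\cdot\mid\pi_{<i},Y_i)$.

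We consider only *soft* censuses: for some $L\ge1$, exchanging one member of $Y_i$ changes $\kappa_i$ by a factor of at most $e^L$. We discard transcripts $\pi=(\pi_1,\dots,\pi_P)$ of probability zero. By softness, these are the same for all populations. A population size is *admissible* if it is at least $2\max_id_i+2$.

The law of the transcript is
$$p_S(\pi)=\prod_ig_i(S),$$
where $g_i(S)$ is the average of $\kappa_i(\pi_i\mid\pi_{<i},Y)$ over the $d_i$-subsets $Y$ of $S$. Let $\psi_S=\sqrt{p_S}$, a unit vector in Euclidean norm. Put
$$I=16LPs.$$

Fix $S$ of admissible size $m$. For occasion $i$, let $q_x$ be the posterior probability, given $\pi_{\le i}$, that $x\notin Y_i$. Let $q_{xy}$ be the posterior probability that $x,y\notin Y_i$. We suppress the index $i$ on these quantities. With
$$q=1-\frac{d_i}m\ge\frac12,\qquad\theta_i=\frac{d_i}{(m-1)(m-d_i)},$$
Bayes' rule gives
$$g_i(S-x)=g_i(S)\frac{q_x}q,\qquad g_i(S-x-y)=g_i(S)\frac{q_{xy}}{q^2(1-\theta_i)}.\tag{4}$$

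Let $\eta(z)=z-\ln(1+z)\ge0$. Then $\eta(z)\le z^2$ for $z\ge-1/2$, and $\eta(z)\le4Lz^2$ whenever $1+z\ge e^{-L}$. We write $D(\cdot\|\cdot)$ for relative entropy and $\operatorname{kl}$ for its binary version.

**Lemma 7.** Let $|S|$ be admissible. For every $i$ and $\pi_{<i}$, the divergences $D(g_i(S)\|g_i(S-x))$, $x\in S$, are each at most $L$ and sum to at most $16Ls$. Moreover,
$$\sum_{x\in S}\|\psi_S-\psi_{S-x}\|^2\le I.\tag{5}$$

*Proof.* A catch from $S$ becomes a catch from $S-x$ if $x$, when present, is replaced by a uniform uncaught individual. Softness therefore gives $q_x/q\ge e^{-L}$, which proves the first bound.

Since $Eq_x=q$, the divergence equals $E\eta(q_x/q-1)\le16L\,E(q_x-q)^2$. Lemma 1 bounds the sum. Finally, (5) follows from the chain rule and from $\|\sqrt p-\sqrt{p'}\|^2\le D(p\|p')$. □

The central quantity compares an exchange with a double deletion:
$$\Gamma(S)=\sum_{x\ne y}\Big(\langle\psi_{S-x},\psi_{S-y}\rangle-\langle\psi_S,\psi_{S-x-y}\rangle\Big).$$
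Sums over $x\neq y$ run over ordered pairs in $S$. We bound $\Gamma$ by the correlations that remain within single occasions,
$$\mathcal R(S)=\sum_i\sum_{x\ne y}E^{x,i}\operatorname{kl}\big(q_y\,\|\,q_{xy}/q_x\big).$$
Under $E^{x,i}$, the reports $\pi_{<i}$ come from the population $S-x$, and $\pi_i$ comes from $S$.

**Lemma 8.** If $|S|$ is admissible, then $\Gamma(S)\le PI+\mathcal R(S)$.

*Proof.* Let $u_x=\psi_{S-x}/\psi_S$. On occasion $i$, let $G_{xy}=q_{xy}/(q_xq_y)-1$. By (4),
$$\frac{p_S\,p_{S-x-y}}{p_{S-x}\,p_{S-y}}=\prod_i\frac{1+G_{xy}}{1-\theta_i}.$$
Using $1-\sqrt t\le-\frac12\ln t$ and $\ln(1-\theta_i)\le-\theta_i$, we get
$$\Gamma(S)\le\frac12\sum_iE_S\sum_{x\ne y}u_xu_y\big(-\theta_i-G_{xy}+\eta(G_{xy})\big).\tag{6}$$

Fix $i$. The posterior covariance matrix of the variables $1\{x\notin Y_i\}/q_x$ has off-diagonal entries $G_{xy}$ and diagonal entries $1/q_x-1$. It is positive semidefinite, so
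$$-\sum_{x\ne y}u_xu_yG_{xy}\le\sum_xu_x^2(1/q_x-1).$$
We have $E_Su_x^2=1$. Also $E_S[u_x^2/q_x]=1/q$, because $q\,p_{S-x}/q_x$ is the law of the transcript when occasion $i$ uses $S$ and all other occasions use $S-x$. Hence the right side has expectation $m(1/q-1)=\theta_im(m-1)$.

The terms $-\theta_i-G_{xy}$ in (6) therefore have total expectation at most
$$\theta_i\sum_{x\ne y}\big(1-\langle\psi_{S-x},\psi_{S-y}\rangle\big)=\frac{\theta_i}2\sum_{x\ne y}\|\psi_{S-x}-\psi_{S-y}\|^2\le2\theta_i(m-1)I\le2I,$$
where we used (5).

The remaining term is $\sum_\pi\sqrt{p_{S-x}p_{S-y}}\,\eta(G_{xy})$. Summing over the reports after occasion $i$ contributes a factor at most one, by Cauchy-Schwarz. By (4), the term is thus at most
$$\sum_{\pi_{\le i}}\sqrt{p_{S-x}(\pi_{<i})\,p_{S-y}(\pi_{<i})}\;g_i(S)\,\frac{\sqrt{q_xq_y}}q\,\eta(G_{xy}).$$
By the arithmetic-geometric mean inequality and $q\ge1/2$, this is at most
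$$E^{x,i}[q_y\eta(G_{xy})]+E^{y,i}[q_x\eta(G_{xy})].$$
The identity
$$\operatorname{kl}(a\|b)=a\,\eta\Big(\frac ba-1\Big)+(1-a)\,\eta\Big(\frac{1-b}{1-a}-1\Big)$$
gives $q_y\eta(G_{xy})\le\operatorname{kl}(q_y\|q_{xy}/q_x)$. Substitute both estimates in (6). □

We next show that $\Gamma$ controls how the transcript depends on the population size. Let $\nu_m$ be the average of $p_T$ over the $m$-subsets $T$ of $U$. Let $\gamma_m$ be the average of $\Gamma(S)/(m(m+1))$ over the $(m+1)$-subsets $S$, and let $\gamma_m^+=\max\{\gamma_m,0\}$.

**Lemma 9.** Let $h,\Delta$ be positive integers with $\Delta^2\le h$. Suppose that every $m$ with $|m-h|\le2\Delta+1$ is admissible and satisfies $h/2\le m\le|U|-h/2$. Then for $0\le j\le\Delta$,
$$\|\nu_{h+j}-\nu_h\|_1\lesssim\sqrt{I/h}+\Big(\Delta\sum_{|m-h|<2\Delta}\gamma_m^+\Big)^{1/2}.$$

*Proof.* For $|T|=m$, let $\psi_T^+$ be the average of $\psi_{T+y}$ over $y\in U\setminus T$. Let $\psi_T^-$ be the average of $\psi_{T-x}$ over $x\in T$. With $T$ uniform, put
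$$\epsilon_m^2=E\|\psi_T^+-\psi_T^-\|^2,\qquad J_m(\pi)=E[\psi_T(\pi)\psi_T^-(\pi)].$$
Counting pairs of nested sets in two ways gives $J_{m+1}=E[\psi_T\psi_T^+]$, where $T$ still has size $m$. Cauchy-Schwarz and (5) now give
$$\|J_{m+1}-J_m\|_1\le\epsilon_m,\qquad\|J_m-\nu_m\|_1\le\sqrt{I/m}.\tag{7}$$

Let $\sigma_m=1-E\langle\psi_T,\psi_{T'}\rangle$, where $T,T'$ are a uniform pair of $m$-sets differing by one exchange. By (5), $0\le\sigma_m\le2I/(m+1)\le4I/h$ for $|m-h|\le2\Delta$. Expanding the averages,
$$E\|\psi_T^+\|^2=1-\sigma_{m+1}+\frac{\sigma_{m+1}}{|U|-m},\qquad E\|\psi_T^-\|^2=1-\sigma_{m-1}+\frac{\sigma_{m-1}}m,$$
and $E\langle\psi_T^+,\psi_T^-\rangle=1-\sigma_m-\gamma_m$. Therefore, for $|m-h|<2\Delta$,
$$\epsilon_m^2=2\gamma_m+(2\sigma_m-\sigma_{m+1}-\sigma_{m-1})+O(I/h^2).$$

Multiply by the weight $2-|m-h|/\Delta$ and sum over $|m-h|<2\Delta$. Summation by parts reduces the middle terms to $(2\sigma_h-\sigma_{h-2\Delta}-\sigma_{h+2\Delta})/\Delta$. The weight is at least one on $[h,h+\Delta]$, and $\Delta^2\le h$. Hence
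$$\sum_{m=h}^{h+\Delta}\epsilon_m^2\lesssim\frac I{h\Delta}+\sum_{|m-h|<2\Delta}\gamma_m^+.$$
Sum (7) over $m$ and apply Cauchy-Schwarz. □

### B. Pinning

It remains to control $\mathcal R$. We do so by revealing the capture histories of a random part of the population.

Let $k$ be large, and consider a soft census on $[N]$ with all $d_i\le k/10$. For a set $C$, let $\mathcal W_m$ be the law of $W=(Y_i\cap C)_{i\le P}$ when the population has size $m$ and contains $C$.

Given $(C,W)$, the *pinned census* has label set $[N]\setminus C$, catch sizes $d_i-|W_i|$, and kernels $Y\mapsto\kappa_i(\cdot\mid\pi_{<i},W_i\cup Y)$. It is soft with the same $L$. We indicate its quantities by the superscript $C,W$. All population sizes that occur below are admissible for large $k$.

**Lemma 10.** Let $|S|=m+1$ with $|m-k|\le2\sqrt k$. Choose $c$ uniformly in $\{0,\dots,\lfloor k/2\rfloor-1\}$, then a uniform $c$-subset $C$ of $S$, and then $W\sim\mathcal W_m$. Then
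$$E\,\mathcal R^{C,W}(S\setminus C)\lesssim PLI.$$

*Proof.* Fix $i$, $x\in S$ and $\pi_{<i}$. Define $\varphi_{x,c}$ as the relative entropy between two laws of $(\pi_i,Y_i\cap C)$, averaged over the $c$-subsets $C$ of $S-x$. In the first law $Y_i$ is caught from $S$, and in the second from $S-x$.

Reveal whether one more uniformly chosen individual $y$ was caught. The chain rule gives
$$\varphi_{x,c+1}-\varphi_{x,c}=\frac1{m-c}\,E\sum_{y\in S\setminus C,\ y\ne x}\operatorname{kl}\big(q_y^{C,W}\,\|\,q_{xy}^{C,W}/q_x^{C,W}\big),\tag{8}$$
where $Y_i$ is caught from $S$ in the expectation.

Now consider the terms of $\mathcal R^{C,W}$ belonging to $i$ and $x$. They occur only when $x\notin C$. Since $W\sim\mathcal W_m$, averaging over $W_{<i}$ gives $\pi_{<i}$ exactly the unpinned law $p_{S-x}$, whatever $C$ is. The law of $W_i$ is its law under $S$ conditioned on $x\notin Y_i$, so it is at most twice its law under $S$.

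We may therefore use (8), which telescopes when we average over $c$. With $\varphi_x=\varphi_{x,\lfloor k/2\rfloor}$, we obtain
$$E\,\mathcal R^{C,W}(S\setminus C)\lesssim\sum_i\sum_{x\in S}\sum_{\pi_{<i}}p_{S-x}(\pi_{<i})\,\varphi_x.\tag{9}$$

We claim that for every $\pi_{<i}$,
$$\varphi_x\lesssim L,\qquad\sum_x\varphi_x\lesssim Ls.\tag{10}$$
Split $\varphi_x$ by the chain rule into the contribution of $W_i$ and that of $\pi_i$ given $W_i$.

The likelihood ratio of $W_i$ is $q'/q$, where $q'=1-(d_i-|W_i|)/|S\setminus C|\ge1/2$. Its contribution is $E\eta(q'/q-1)\le4\operatorname{var}q'\lesssim1/k$.

The second contribution is bounded by Lemma 7 for the pinned census. When summing over $x$, we replace a uniform $C\subseteq S-x$ by a uniform $C\subseteq S$ that avoids $x$. This costs a factor $1/\Pr(x\notin C)\le3$, and proves (10).

Finally,
$$p_{S-x}\le2p_S+2\big(\sqrt{p_{S-x}}-\sqrt{p_S}\big)^2.$$
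By (10), and by (5) for the first $i-1$ occasions, each $i$ contributes $O(Ls+LI)=O(LI)$ to (9). □

### C. From censuses to samples

**Lemma 11.** Let $k$ be large and $2k\le N\le4k$. For an $n$-step $s$-bit program put
$$b=\lfloor k/10\rfloor,\quad P=\lceil n/b\rceil,\quad L=5\ln N,\quad\Delta=\big\lfloor\sqrt{k/(PL)}\big\rfloor.$$
Then for $1\le j\le\Delta$,
$$\|\mu_{k+j}-\mu_k\|_1\lesssim\sqrt{LPs/k}.$$

*Proof.* Pad the program with idle steps so that it reads $P$ blocks of $b$ samples. Choose $c$ as in Lemma 10, and let $h=k-c$. Choose uniformly disjoint sets $C,H\subseteq[N]$ of sizes $c$ and $h+j$. We interpolate through two laws of the final state.

* Under $\mu'$, each block uses a fresh uniform $h$-subset $H_i$ of $H$, and its samples are uniform on $C\cup H_i$.
* Under $\mu''$, each sample is uniform on $C$ with probability $c/k$, and otherwise uniform on $H$.

*Step 1: from $\mu_k$ to $\mu'$.* For $j=0$ the construction of $\mu'$ gives $\mu_k$.

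Condition on the pattern of each block, that is, on which of its samples are equal. The law of the patterns does not depend on $j$, $c$, $C$ or $H$. Let $d_i\le k/10$ be the number of distinct samples in block $i$, and let $Y_i$ be their set. The block is obtained by placing the members of $Y_i$ in the pattern in random order. Taking $\pi_i$ to be the state after block $i$ defines a census whose kernels do not depend on $j$, $c$, $C$ or $H$.

To make it soft, first move $Y_i$ by a random walk on the $d_i$-subsets of $[N]$. At each stage the walk makes a uniform exchange with probability $N^{-3}$, and otherwise stops. A set has at most $N^2$ neighbors, so the laws of the endpoint from neighboring sets differ by a factor of at most $N^5=e^L$. The change in the transcript law is $O(PN^{-3})$, which is negligible because $P\le k$.

Under $\mu'$ we have $W\sim\mathcal W_k$ for every $j$. Given $(C,W)$, the remaining catches form the pinned census on a uniform population of size $h+j$. Lemma 9 therefore gives
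$$\|\mu'-\mu_k\|_1\lesssim\sqrt{I/k}+E\Big(\Delta\sum_{|t|<2\Delta}(\gamma_{h+t}^{C,W})^+\Big)^{1/2}.\tag{11}$$
If $W$ had law $\mathcal W_{k+t}$, Lemmas 8 and 10 would give
$$E(\gamma_{h+t}^{C,W})^+\lesssim PLI/k^2.\tag{12}$$

We change measure to use this. Let $\rho_t=d\mathcal W_k/d\mathcal W_{k+t}$ and $\rho^*=\max_{|t|<2\Delta}\rho_t$. Under $\mathcal W_m$, a given value of $W_i$ has probability $\binom{m-c}{d_i-|W_i|}\big/\binom m{d_i}$. These laws have a common support. Taking ratios at consecutive values of $|W_i|$ shows that $X=-\ln\rho_t$ is a sum of $O(\Delta/k)$-Lipschitz functions of the independent hypergeometric variables $|W_i|$.

For an $a$-Lipschitz function $f$ of such a variable $Z$, and an independent copy $Z'$,
$$Ee^{\lambda(f-Ef)}\le E\cosh(\lambda a(Z-Z'))\le e^{\lambda^2a^2d_i/4}.$$
Hence $Ee^{\lambda(X-EX)}\le e^{\lambda^2v}$ under $\mathcal W_k$, with $v\lesssim P\Delta^2/k\le1/L$. Since $Ee^X=1$, we have $EX\ge-v$. It follows that $E\rho_t^L\le e^{Lv+L^2v}=e^{O(L)}$, and
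$$E\rho^*\le\Big(\sum_tE\rho_t^L\Big)^{1/L}\lesssim1.$$

By Cauchy-Schwarz and (12), the last term of (11) is at most
$$(E\rho^*)^{1/2}\Big(\Delta\sum_tE\big[(\gamma_{h+t}^{C,W})^+/\rho_t\big]\Big)^{1/2}\lesssim\frac{\Delta\sqrt{PLI}}k\le\sqrt{I/k}.$$

*Step 2: from $\mu'$ to $\mu''$.* Condition on $C$, on $H$, and on the positions and values of the samples from $C$. These have the same law in both experiments, and the conditioned samples can be absorbed in the program's kernels.

In each block in turn, increase $|H_i|$ from $h$ to $h+j$, one individual at a time. The state entering the block is independent of $H_i$, and at most $b\le h$ samples come from $H_i$. By Lemma 5, each increase costs $O(\sqrt s/k)$. Thus
$$\|\mu'-\mu''\|_1\lesssim Pj\sqrt s/k\le\sqrt{Ps/k}.$$

*Step 3: from $\mu''$ to $\mu_{k+j}$.* We use the usual second-moment calculation for uniformity testing [18]. Condition on $c$ and $S=C\cup H$. Relative to the uniform law on $S$, one sample has density $1+z_x$, where
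$$z_x=\frac jk\ \text{ on }C,\qquad z_x=-\frac{cj}{k(h+j)}\ \text{ on }H.$$
In particular $|z_x|\le j/k$.

Let $z'$ correspond to an independent uniform $c$-subset $C'$ of $S$. Then $\langle z,z'\rangle$ has mean zero, and is an affine function of $|C\cap C'|$ with slope at most $4j^2/k^2$. By Hoeffding's bound, the $\chi^2$ divergence between the laws of the whole sample satisfies
$$1+\chi^2=E\Big(1+\frac{\langle z,z'\rangle}{k+j}\Big)^{Pb}\le Ee^{Pb\langle z,z'\rangle/(k+j)}\le e^{P^2j^4/k^3}\le e^{1/k}.$$
So $\|\mu''-\mu_{k+j}\|_1\lesssim k^{-1/2}$. Adding the three steps proves the lemma. □

**Theorem 12.** Let $k$ exceed a sufficiently large absolute constant, and let $N\ge4k$, $s\ge1$ and $0<\alpha,\delta\le1/4$. Every $(\alpha,\delta)$-accurate $s$-bit rule, even with a free clock and random string, satisfies
$$E\tau\gtrsim\frac{\Phi(k,\alpha,s)}{\ln k}$$
on a uniformly random population of size $k$. If $\alpha^{-2}\le\min\{k,s\}$, then $E\tau\gtrsim\Phi(k,\alpha,s)$.

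*Proof.* Since $\Phi$ is constant for $\alpha\le1/k$, we may assume that $\alpha\ge1/k$. We may also assume that $E\tau<\infty$. Let $n=\lceil4E\tau\rceil$.

By averaging, there is a set of $4k$ labels on whose $k$-subsets the mean sample size is at most $E\tau$. Restrict to these labels, so that $N=4k$. Lemma 2 gives an $n$-step program with $O(s)$ bits and $\|\mu_k-\mu_{k'}\|_1\ge1/2$, where $k'\le2k$ and $k'-k\le4\alpha k$.

Suppose first that $n\le k$. Corollary 6 gives $n\min\{s,n\}\gtrsim k/\alpha^2$. Hence
$$n\gtrsim\frac{\sqrt k}\alpha+\frac k{\alpha^2s}\ge\Phi.$$

Now suppose that $n>k$. If $\alpha^{-2}\le\min\{k,s\}$, then $\Phi\le2k$ and we are done. In general $\Phi\le2k^2$, so we may assume that $n$ is below a small constant times $k^2/\ln k$.

At every size between $k$ and $k'$, Lemma 11 then applies with $P$ of order $n/k$ and with $\Delta\ge1$ of order $k/\sqrt{n\ln k}$. We pass from $k$ to $k'$ in $O(1+\alpha\sqrt{n\ln k})$ steps, each of which costs $O(\sqrt{ns\ln k}/k)$. Therefore
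$$1\lesssim\frac{\sqrt{ns\ln k}}k+\frac{\alpha n\sqrt s\,\ln k}k,$$
which gives
$$n\gtrsim\frac1{\ln k}\min\Big\{\frac{k^2}s,\ \frac k{\alpha\sqrt s}\Big\}.$$
Together with $n>k$, this proves $n\gtrsim\Phi/\ln k$. □

Theorems 4 and 12 leave open only the logarithmic factors, which include the dependence on $\delta$. Three cases are worth recording.

**Corollary 13.** Fix $\delta\le1/4$. Let $k$ be large and $4k\le N\le k^{O(1)}$.

1. With $C_0\ln N\le s\le k$ bits, finding $k$ exactly takes $k^2/s$ samples, up to polylogarithmic factors.
2. With $s=\lceil C_0\ln N\rceil$ bits, accuracy $\alpha\in[1/k,1/4]$ takes $k/\alpha$ samples, up to polylogarithmic factors.
3. Let $K\ge1$ and $5K/\sqrt k\le\alpha\le1/4$. An $(\alpha,\delta)$-accurate rule that takes at most $K\sqrt k/\alpha$ samples in expectation on populations of size $k$ needs $\Omega(\sqrt k/(K\alpha))$ bits.

*Proof.* For the first claim, apply both theorems with $\alpha=1/N$ and round the estimate. The second follows by substitution. For the third, $n=\lceil4E\tau\rceil\le5K\sqrt k/\alpha\le k$, so Lemma 2 and Corollary 6 give $ns\gtrsim k/\alpha^2$. □

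In the range of the last claim, the rule of [1] is optimal in sample size up to a constant factor. Any rule that matches its sample size must keep, up to a constant, at least one bit for each individual that it stores.
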